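# Finding Optimal Junction Tree Separators in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahaf, Chechetka and Guestrin build a thin junction tree one separator at a time. Each step asks for at most $k$ nodes whose removal leaves a cut of least weight in the mutual-information graph. This problem is NP-hard, and exhaustive search takes time $n^{k+O(1)}$. We ask whether the best separator can be found at the price that inference in the tree already charges: exponential in $k$, but polynomial in $n$.

We show that it can. Our randomized algorithm finds an exactly optimal separator, for arbitrary nonnegative weights, in time $2^{O(k)}n^{O(1)}$. This dependence on $k$ is optimal under the randomized exponential time hypothesis. In contrast, the two-terminal subproblems to which the original method reduces are known to require time $n^{\Omega(k)}$ under that hypothesis. The algorithm rests on an extension of Karger's bound on near-minimum cuts: all solutions within a factor $\alpha$ of optimal arise from only $2^{O(k)}n^{O(\alpha)}$ bipartitions of the nodes.

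## 1 Introduction

A junction tree (JT) of treewidth $k$ over variables with bounded domains supports exact inference in time $2^{O(k)}n$. Learning one is usually far more expensive, since there are about $n^k$ candidate separators.

Shahaf et al. [2009] avoid this search by scoring a model with the Bethe entropy. A separator is then judged by the total mutual information on the edges that bypass it, and choosing one becomes a graph cut problem. They fix two terminals on opposite sides of the cut, round a linear program (LP), and repeat over pairs of terminals. The rounding meets the size bound and the weight bound in expectation, but a single outcome need not meet both.

Can we find the *best* separator while paying only the $2^{O(k)}$ that inference will cost anyway? The evidence points the other way. With terminals fixed, the problem has no $f(k)n^{o(k)}$ algorithm unless the exponential time hypothesis (ETH) fails (Bonnet and Cabello [2020]). Without terminals, the known exact algorithms either take time $n^{k+O(1)}$ or are exponential in the number of cut edges. In a dense mutual-information graph that number is at least $n-k-1$.

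We show that the $n^k$ barrier is created by fixing the terminals. The learning problem minimizes over all cuts, so no piece of the graph can be cut off for less than the optimum. This leaves near-optimal cuts very little freedom.

Our contributions are:

- A structure theorem: the cuts within a factor $\alpha$ of optimal are covered by $2^{O(k)}n^{O(\alpha)}$ bipartitions (Theorem 4.3).
- An exact randomized algorithm for the separator problem with running time $2^{O(k)}n^{O(1)}$ (Theorem 5.3). To our knowledge, no bound of the form $f(k)n^{O(1)}$ was known, even for unit weights.
- A matching lower bound on the dependence on $k$ (Proposition 6.1).

The degree of our polynomial is a very large absolute constant. The result settles a complexity question, and is not a practical replacement for the LP.

## 2 Separators and Cuts

Let $G=(V,E)$ be an undirected graph on $n$ nodes with edge weights $w_e\ge 0$, and let $1\le k\le n-2$. We scale rational weights to integers. An infinite weight is replaced by a number larger than the sum of the finite ones. Running times suppress a factor polynomial in the bit length of the weights.

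**Definition 2.1 ($k$-node cut)** *A $k$-node cut $(A,B|S)$ is a partition $V=A\cup B\cup S$ with $A,B\neq\emptyset$ and $|S|\le k$. Its cut edges are those joining $A$ to $B$, and its weight is their total weight.*

The *min $k$-Node-Removal Edge Cut* problem (Shahaf et al. [2009], Definition 4.2) asks for a $k$-node cut of least weight. We call this weight $\lambda$. A vertex connectivity computation on the positive-weight edges detects and solves the case $\lambda=0$, so we assume $\lambda>0$.

We identify a cut with the labeling $\sigma:V\to\{+1,-1,0\}$ that is $+1$ on $A$, $-1$ on $B$ and $0$ on $S$. For $\alpha\ge1$, let $\mathcal F_\alpha$ be the family of $k$-node cuts of weight at most $\alpha\lambda$.

Even $\mathcal F_1$ can be too large to list. Join two infinite-weight cliques by a unit-weight perfect matching. Any $k$ nodes on distinct matching edges form an optimal separator, so there are $n^{\Omega(k)}$ optimal cuts for fixed $k$. However, they all split the graph in the same place. This suggests counting places instead of cuts.

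**Definition 2.2 (Cover)** *A bipartition $(X,Y)$ of $V$ covers $(A,B|S)$ if $A=X\setminus S$ and $B=Y\setminus S$.*

**Definition 2.3 (Pattern)** *Let $\mathcal G$ be a family of cuts and $U\subseteq V$. A pattern of $\mathcal G$ on $U$ is a labeling $U\to\{+1,-1\}$ that extends to a member of $\mathcal G$. The set $U$ is shattered if all $2^{|U|}$ such labelings are patterns.*

Patterns contain no zeros, so a cut gives a pattern on $U$ only if its separator avoids $U$.

## 3 Bounding the Dimension of Near-Optimal Cuts

The central fact is that shattered sets are small, however large $k$ is.

**Proposition 3.1** *$\mathcal F_\alpha$ shatters no set of $h=2\lceil400\alpha\rceil$ nodes.*

The proof occupies this section. Suppose that a set $T$ of $h$ nodes is shattered. We average the cuts that shatter it into a fractional solution, and round that solution to a $k$-node cut lighter than $\lambda$.

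### 3.1 From a Shattered Set to an LP Solution

Call $x\in\{\pm1\}^T$ *balanced* if its entries sum to zero. For each balanced $x$, fix an extension $\tau_x\in\mathcal F_\alpha$. With $x$ uniform among balanced labelings, define for each node $v$, edge $e$ and $p\in T$
$$s_v=\Pr[\tau_x(v)=0],\qquad c_e=\Pr[\tau_x\text{ cuts }e],\qquad d_p(v)=\Pr[\tau_x(v)=-x_p].$$
Then $\sum_v s_v\le k$ and $\sum_e w_ec_e\le\alpha\lambda$. Also $d_p(p)=s_p=0$, and $d_p(q)=\Pr[x_p\ne x_q]>1/2$ for $q\in T\setminus\{p\}$. For each edge $e=uv$,
$$d_p(v)\le d_p(u)+s_u+c_e, \tag{1}$$
because if $\tau_x(v)=-x_p$, then either $\tau_x(u)\in\{-x_p,0\}$ or $e$ is cut. These are the node lengths, edge lengths and distances of the LP of Shahaf et al. [2009]. Here one set of lengths serves $h$ different sources.

Call $v$ *short* if $s_v\le3/4$, and *long* otherwise.

**Claim 3.2** *(a) For any node $v$, at most one $p\in T$ has $d_p(v)+s_v\le1/16$.*

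*(b) For a short node $v$, at most 16 nodes $p\in T$ have $d_p(v)\le1/16$.*

*Proof:* (a) If $x_p\neq x_q$, then $\tau_x(v)$ is one of $-x_p,-x_q,0$. Hence $d_p(v)+d_q(v)+s_v>1/2$ for $p\ne q$.

(b) Let $J$ be the set of such $p$. For $p\in J$,
$$\mathbb E[x_p\tau_x(v)]=1-s_v-2d_p(v)\ge(1-s_v)/2.$$
Distinct entries of $x$ are negatively correlated, so $\mathbb E[(\sum_{p\in J}x_p)^2]\le|J|$. Also $\mathbb E[\tau_x(v)^2]=1-s_v$. By Cauchy–Schwarz,
$$|J|(1-s_v)/2\le\sqrt{|J|(1-s_v)},$$
and so $|J|\le4/(1-s_v)\le16$. ∎

### 3.2 Rounding Without Exceeding the Budget

A small ball around a random source cuts little weight and few short nodes. It may still cut too many long nodes, and we cannot afford even one node beyond $k$. We therefore intersect the ball with three of the original cuts.

Choose, independently and uniformly, a source $p\in T$, a radius $\rho\in[0,1/16]$, and balanced labelings $x^1,x^2,x^3$. Write $\tau_i=\tau_{x^i}$, and let
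$$
\begin{aligned}
A&=\{v:\ d_p(v)+s_v\le\rho\ \text{ and }\ \tau_i(v)=x^i_p\text{ for all }i\},\\
B&=\{v:\ d_p(v)>\rho\ \text{ or }\ \tau_i(v)=-x^i_p\text{ for some }i\}.
\end{aligned}
$$
These sets are disjoint, $p\in A$, and $T\setminus\{p\}\subseteq B$. Let $S$ be the remaining nodes, and let $\omega$ be the weight between $A$ and $B$.

Let $Z$ be the set of nodes labeled $0$ by all three cuts $\tau_i$, and put $y=k-|Z|\ge0$. Since $\Pr[v\in Z]=s_v^3$,
$$\mathbb E[y]\ge\sum_v(s_v-s_v^3). \tag{2}$$

**Claim 3.3** $\mathbb E[\omega\mid x^1,x^2,x^3]\le\lambda/9$.

*Proof:* Fix an edge $e=uv$ and consider the event $u\in A$, $v\in B$. By Claim 3.2(a), it is possible for at most one source $p$. For that source, it requires that some $\tau_i$ cuts $e$, or that $d_p(u)+s_u\le\rho<d_p(v)$. By (1), the latter has probability at most $16c_e$. Summing over edges and their two orientations bounds the expectation by
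$$\frac2h\Big(\sum_{i=1}^3w(\tau_i)+16\sum_ew_ec_e\Big)\le\frac{38\alpha\lambda}{h}\le\frac\lambda9.\qquad∎$$

**Claim 3.4** $\mathbb E|S\setminus Z|\le\frac89\mathbb E[y]$.

*Proof:* Fix $v$ and write $s=s_v$. By (2), it suffices to show $\Pr[v\in S\setminus Z]\le\frac89(s-s^3)$.

Suppose $v$ is short. If $v\in S$, then $d_p(v)\le\rho$, so $p$ is one of the at most 16 sources of Claim 3.2(b). Moreover, either $d_p(v)\le\rho<d_p(v)+s$ or some $\tau_i(v)$ is $0$. Since $h\ge800$ and $s\le3/4$,
$$\Pr[v\in S]\le\frac{16}{h}(16s+3s)\le\frac7{18}s\le\frac89(s-s^3).$$

Suppose $v$ is long. Given $p$, the event that no $i$ has $\tau_i(v)=-x^i_p$ has probability $(1-d_p(v))^3$. It contains both the event $v\in S$ and the event $v\in Z$. The numbers $d_p(v)$ lie in $[0,1-s]$. Their average over $p$ is exactly $(1-s)/2$, because $x$ is balanced. By convexity, the average of $(1-d_p(v))^3$ is at most $(1+s^3)/2$. Therefore
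$$\Pr[v\in S\setminus Z]\le\frac{1+s^3}2-s^3=\frac{1-s^3}{2}\le\frac89(s-s^3).$$
The last step is trivial for $s=1$. Otherwise it is equivalent to $7(s+s^2)\ge9$, which holds for $s\ge3/4$. ∎

*Proof of Proposition 3.1:* The variable $y$ depends only on $x^1,x^2,x^3$. Claims 3.3 and 3.4 thus give
$$\mathbb E\Big[|S\setminus Z|+(y+1)\frac\omega\lambda\Big]\le\frac89\mathbb E[y]+\frac19\mathbb E[y+1]<\mathbb E[y+1].$$
Some outcome therefore has $|S\setminus Z|+(y+1)\omega/\lambda<y+1$. In that outcome $\omega<\lambda$. By integrality $|S\setminus Z|\le y$, so $|S|\le k$. This contradicts the definition of $\lambda$. ∎

The Sauer–Shelah lemma (Sauer [1972]) says that a family of binary labelings of at most $n$ points that shatters no $h$ points has at most $\sum_{i<h}\binom ni$ members. Applying it to patterns gives:

**Corollary 3.5** *On every $U\subseteq V$, the family $\mathcal F_\alpha$ has at most $M=(n+1)^h$ patterns.*

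## 4 Covering Cuts by Bipartitions

Corollary 3.5 lets us list the possible labels of a cut on a set that avoids its separator. A random set does so with probability $2^{-O(k)}$, but leaves many nodes unlabeled. We fill in those labels from a nearby cut.

The *distance* between two cuts is the number of nodes they label differently. Let
$$N=2^k(M+1),\qquad D=\lceil2\log_2N\rceil=O(k+\alpha\log n).$$

**Claim 4.1** *There is a set of fewer than $N$ cuts, called centers, such that every member of $\mathcal F_\alpha$ is at distance less than $D$ from some center.*

*Proof:* Take a maximal subfamily of $\mathcal F_\alpha$ with pairwise distances at least $D$. Suppose it contains $N$ cuts, and let $U$ be a uniformly random subset of $V$. In expectation, at least $2^{-k}N=M+1$ of these cuts have no zero in $U$. The expected number of pairs that agree on $U$ is at most $\binom N22^{-D}\le1/2$. So the expected number of distinct patterns on $U$ is at least $M+1/2$, contradicting Corollary 3.5. ∎

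---

**Algorithm 1:** *listBipartitions*$(\mathcal G)$

**Input:** a family $\mathcal G\subseteq\mathcal F_\alpha$. **Output:** at most $M$ bipartitions.

1. Choose a uniformly random $U\subseteq V$.
2. For each pattern of $\mathcal G$ on $U$, fix a *guide*: a member of $\mathcal G$ that extends it.
3. Choose a uniformly random $W\subseteq V\setminus U$.
4. For each pattern $x$ of $\mathcal G$ on $V\setminus W$, let $\tau$ be the guide of $x|_U$. Output $(X,V\setminus X)$, where $X=\{v\notin W:x_v=+1\}\cup\{v\in W:\tau(v)=+1\}$.

---

**Claim 4.2** *Each $\sigma\in\mathcal G$ is covered by some output of Algorithm 1 with probability at least $\eta=2^{-2k-6D-1}$.*

*Proof:* Let $S$ be the separator of $\sigma$. For a cut $\pi$, let $\Delta(\pi)=\{v\notin S:\pi(v)\ne\sigma(v)\}$. If $|\Delta(\pi)|\ge5D$, then Markov's inequality gives
$$\Pr\big[|U\cap\Delta(\pi)|<D\big]\le2^D\,\mathbb E\big[2^{-|U\cap\Delta(\pi)|}\big]\le2^D(3/4)^{5D}\le2^{-D}\le N^{-2}.$$
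So with probability at least $1/2$, every center $\pi$ with $|U\cap\Delta(\pi)|<D$ has $|\Delta(\pi)|<5D$. This event depends only on $U\setminus S$. Independently, $U$ avoids $S$ with probability at least $2^{-k}$. Assume both events occur.

Then $\sigma|_U$ is a pattern. Let $\tau$ be its guide, and let $\pi$ be a center at distance less than $D$ from $\tau$. Since $\tau=\sigma$ on $U$, the cuts $\pi$ and $\tau$ differ at every node of $U\cap\Delta(\pi)$. This set therefore has fewer than $D$ nodes. Hence $|\Delta(\pi)|<5D$ and $|\Delta(\tau)|<6D$.

The guide is fixed before $W$ is drawn. With probability at least $2^{-k-6D}$, the set $W$ contains $S$ and avoids $\Delta(\tau)$. In that case $\sigma|_{V\setminus W}$ is a pattern, and $\tau=\sigma$ on $W\setminus S$. The corresponding output covers $\sigma$. ∎

**Theorem 4.3** *There is an absolute constant $C\ge1$ such that, whenever $\lambda>0$ and $\alpha\ge1$, some family of at most $2^{Ck}n^{C\alpha}$ bipartitions covers every $k$-node cut of weight at most $\alpha\lambda$.*

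*Proof:* Run Algorithm 1 on $\mathcal F_\alpha$ independently $\lceil2n/\eta\rceil$ times. Each of the at most $3^n$ cuts remains uncovered with probability at most $e^{-2n}$, so some outcome covers them all. It contains at most $M\lceil2n/\eta\rceil=2^{O(k)}n^{O(\alpha)}$ bipartitions. ∎

The exponent of $n$ must grow linearly with $\alpha$. Take an infinite-weight clique of $k+1$ hubs, and join every other node to each hub by a unit edge. Then $\lambda=1$. Once $k$ fixed hubs are removed, any $\lfloor\alpha\rfloor$ non-hub nodes can be cut off within weight $\alpha$, and each choice needs its own bipartition.

## 5 Finding an Optimal Separator

Two steps remain. Algorithm 1 needs a family in which patterns can be recognized efficiently, and a covering bipartition must be turned into a separator.

### 5.1 Committing to Random Edges

Suppose we know a number $\Lambda\in[\lambda,2\lambda]$. Let $L$ be the least integer with
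$$64^k\,2^{Ck}\,n^{3C}\le e^{L/32}. \tag{3}$$
Then $L\ge2k$ and $L=O(k+\log n)$. In each of $L$ rounds, draw every edge independently with probability $\min(1,w_e/(2\Lambda))$. We commit to keeping all drawn edges, and denote their graph by $G_\infty$. A $k$-node cut *survives* if none of its cut edges is in $G_\infty$.

**Claim 5.1** *Let $E_0$ be a set of edges of weight at most $\lambda$, and condition on no edge of $E_0$ being drawn. With probability at least $1-1/n$, every surviving cut has weight less than $\lambda$ outside $E_0$.*

*Proof:* The conditioning does not affect other edges. Let $w'$ be $w$ with the weights on $E_0$ set to zero. For an integer $i\ge1$, consider the $k$-node cuts with $w'$-weight in $[i\lambda,(i+1)\lambda)$. They lie in $\mathcal F_{i+2}\subseteq\mathcal F_{3i}$, so they are covered by $2^{Ck}n^{3Ci}$ bipartitions. Fix one of these, $(X,Y)$.

Suppose such a cut $(X\setminus S,Y\setminus S|S)$ survives. We go through the rounds, building a set $R\subseteq S$, initially empty, and a word of length $L$.

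- If an edge drawn in the current round joins $X\setminus R$ to $Y\setminus R$, take the first such edge in a fixed order. The cut survives, so the edge has an endpoint in $S$. Add that endpoint to $R$, and write the name of its side.
- Otherwise, write "idle".

At most $k$ letters are not idle. The number of such words is
$$\sum_{j\le k}\binom Lj2^j\le64^k(1+1/32)^L\le64^ke^{L/32}.$$

Now fix a word. The word and the earlier draws determine $R$ at the start of each round, without reference to $S$. For the word to arise, in each idle round the edges between $X\setminus R$ and $Y\setminus R$ must have $w'$-weight at least $i\lambda$, and none of them may be drawn. Given the past, this has probability at most $e^{-i\lambda/(2\Lambda)}\le e^{-i/4}$. There are at least $L/2$ idle rounds, so the word arises with probability at most $e^{-iL/8}$.

Summing over words, bipartitions and $i$, and using (3), the failure probability is at most
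$$\sum_{i\ge1}e^{iL/32}\,e^{L/32}\,e^{-iL/8}\le\sum_{i\ge1}e^{-iL/16}\le\sum_{i\ge1}n^{-6i}\le\frac1n.\qquad∎$$

With $E_0=\emptyset$, no cut survives at all. Thus keeping each edge with probability $\min(1,O(k+\log n)\,w_e/\lambda)$ leaves a $(k+1)$-vertex-connected graph with high probability. A union bound over separators would put $k\log n$ in place of $k+\log n$. For our algorithm, that is the difference between $n^{O(k)}$ and $2^{O(k)}n^{O(1)}$.

Let $\mathcal G$ be the family of surviving cuts. A labeling that uses both signs is a pattern of $\mathcal G$ exactly when at most $k$ unlabeled nodes separate its positive nodes from its negative nodes in $G_\infty$. One maximum flow decides this and supplies an extension. If a sign is missing, we try every unlabeled node as its representative.

To list the patterns on a set, we add its nodes one at a time. We extend each current pattern in both ways, and discard the extensions that fail the test. If $\mathcal G\subseteq\mathcal F_2$, every list has at most $M=n^{O(1)}$ entries by Corollary 3.5, and Algorithm 1 runs in polynomial time. If a list grows beyond $M$, we abandon the run.

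### 5.2 From a Bipartition to a Separator

Given $(X,Y)$ and nodes $a\in X$, $b\in Y$, we want a set $S\subseteq V\setminus\{a,b\}$ of at most $k$ nodes that minimizes the weight between $X\setminus S$ and $Y\setminus S$. Protecting $a$ and $b$ keeps both sides nonempty. This is weighted partial vertex cover in a bipartite graph, which is itself NP-hard.

We add $k$ isolated dummy nodes to each side and drop them from the output. The *candidates* are the nodes outside $R\cup\{a,b\}$, where $R$ is the set chosen so far.

---

**Algorithm 2:** *trimCut*$(X,Y,a,b)$

1. Set $R=\emptyset$. For $j=k,k-1,\dots,1$, perform steps 2–4.
2. Let $\deg(v)$ be the weight from candidate $v$ to the nodes of the opposite side outside $R$.
3. For each side $Z\in\{X,Y\}$, let $K_Z$ be its $j$ candidates of largest degree, and let $\theta_Z$ be the least of their degrees. Record $R\cup K_Z$. Give each candidate $v\in Z$ the excess $\mathrm{ex}(v)=\max(0,\deg(v)-\theta_Z)$, with total $\mathrm{ex}(Z)$.
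4. Choose a side $Z$ uniformly. If $\mathrm{ex}(Z)=0$, leave the loop. Otherwise add a candidate $v\in Z$ to $R$, chosen with probability $\mathrm{ex}(v)/\mathrm{ex}(Z)$.
5. Record $R$. Return the lightest cut $(X\setminus S,Y\setminus S|S)$ over recorded sets $S$.

---

**Claim 5.2** *Algorithm 2 finds an optimal $S$ for $(X,Y,a,b)$ with probability at least $4^{-k}$.*

*Proof:* Fix an optimal $S^*$, padded with dummies to size exactly $k$. Suppose $R\subseteq S^*$. Let $R'=S^*\setminus R$ have $j_X$ nodes in $X$ and $j_Y$ in $Y$, with $j_X+j_Y=j$. We show by induction on $j$ that an optimal set is recorded with probability at least $2^{-j}/\binom j{j_X}$. This is clear for $j=0$, and also when one of the two sets $R\cup K_Z$ is optimal.

Otherwise, removing $R'$ saves strictly more weight than removing either $K_Z$. Removing $K_Z$ saves exactly $j\theta_Z+\mathrm{ex}(Z)$, because its nodes lie on one side. Removing $R'$ saves at most the sum of its degrees. Hence
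$$\sum_Z\big(j_Z\theta_Z+\mathrm{ex}(R'\cap Z)\big)>\max_Z\big(j\theta_Z+\mathrm{ex}(Z)\big)\ge\sum_Z\frac{j_Z}j\big(j\theta_Z+\mathrm{ex}(Z)\big).$$
So some side $Z$ has $\mathrm{ex}(R'\cap Z)>(j_Z/j)\,\mathrm{ex}(Z)$. In particular, $j_Z\ge1$ and $\mathrm{ex}(Z)>0$. Step 4 picks a node of $R'\cap Z$ with probability at least $j_Z/(2j)$. By induction, the success probability is at least
$$\frac{j_Z}{2j}\cdot\frac{2^{-(j-1)}}{\binom{j-1}{j_Z-1}}=\frac{2^{-j}}{\binom j{j_X}}.$$
At $j=k$ this is at least $4^{-k}$. ∎

### 5.3 Running Time and Complexity

Below, $M$ and $\eta$ take their values for $\alpha=2$.

---

**Algorithm 3:** *findOptimalSeparator*$(G,w,k)$

1. For each power of two $\Lambda\in[1,2w(E)]$, repeat steps 2–4 independently $\lceil2^{L+2}4^k/\eta\rceil$ times.
2. Draw $G_\infty$ as in Section 5.1.
3. Run *listBipartitions* on the surviving cuts.
4. Run *trimCut*$(X,Y,a,b)$ for each output $(X,Y)$ and all $a\in X$, $b\in Y$.
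5. Return the lightest cut found, or any $k$-node cut if none was found.

---

**Theorem 5.3** *Algorithm 3 runs in time $2^{O(k)}n^{O(1)}$ and always returns a $k$-node cut. With probability at least $3/4$, this cut has minimum weight.*

*Proof:* Each repetition takes polynomial time. Both $L$ and $D$ are $O(k+\log n)$, so there are $2^{O(k)}n^{O(1)}$ repetitions.

Fix an optimal cut $\sigma=(A,B|S)$, with cut edges $E_0$. Consider a repetition with $\Lambda\in[\lambda,2\lambda]$. Each of the following bounds is conditional on the events before it.

1. A round draws an edge of $E_0$ with probability at most $\lambda/(2\Lambda)\le1/2$. So $\sigma$ survives with probability at least $2^{-L}$.
2. By Claim 5.1, all surviving cuts lie in $\mathcal F_2$ with probability at least $1/2$.
3. By Claim 4.2, some output $(X,Y)$ covers $\sigma$ with probability at least $\eta$.
4. For this output and fixed $a\in A$, $b\in B$, the set $S$ is feasible for *trimCut*. By Claim 5.2, a cut of weight at most $\lambda$ is returned with probability at least $4^{-k}$.

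The repetition thus succeeds with probability at least $2^{-L-1}4^{-k}\eta$. All repetitions fail with probability at most $e^{-2}<1/4$. ∎

### 5.4 A Note on Junction Trees

The recursion of Shahaf et al. [2009] makes each chosen separator an infinite-weight clique. Algorithm 3 accepts such weights, so it applies at every level. Running it for each budget up to $k$ gives the exact trade-off between separator size and cut weight, which is what their ratio rule for regularization uses.

Algorithm 3 does not enforce their additional treewidth test on the committed separators, so that test and its fallback are still needed. We make no claim that optimal separators yield an optimal JT.

## 6 Lower Bounds

We use two consequences of ETH, taken in its version for randomized algorithms. Clique on $m$-node graphs has no $2^{o(m)}$ algorithm (Impagliazzo et al. [2001]). Also, $k$-Clique has no $f(k)m^{o(k)}$ algorithm for computable $f$ (Cygan et al. [2015], Theorem 14.21).

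**Proposition 6.1** *Under randomized ETH, min $k$-Node-Removal Edge Cut cannot be solved in time $2^{o(k)}n^{O(1)}$.*

*Proof:* Let $Q$ be a graph on $m$ nodes, in which we seek a clique of size $t<m$. Set $k=m+t$. Let $X$ consist of a node $x_v$ for each $v\in V(Q)$, together with a set $P$ of $2m+1$ further nodes. Let $Y$ consist of two nodes $y_v,y'_v$ for each $v$. The weights are as follows.

- All pairs inside $X$, all pairs inside $Y$, and the pairs $x_vy_v$ and $x_vy'_v$ have infinite weight.
- All pairs between $P$ and $Y$ have weight $H=2m^3$.
- For $u\ne v$, the pair $x_uy_v$ has weight $(m-t)\mathbf 1[uv\in E(Q)]+m-\deg_Q(u)$. These weights sum to less than $H$.

Both $X$ and $Y$ have more than $k$ nodes, so a finite cut has sides $X\setminus S$ and $Y\setminus S$. Let $K=\{v:x_v\notin S\}$. Then $S$ contains $x_v$ for $v\notin K$, and $y_v,y'_v$ for $v\in K$. These are $m+|K|$ nodes. Hence $|K|\le t$, and $S$ has at most $t-|K|$ other nodes.

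Each other node meets at most $|P|$ of the edges between $P$ and $Y$. The number of those edges in the cut is therefore at least
$$\big(2(m-|K|)-(t-|K|)\big)|P|=(2m-t-|K|)|P|.$$
On the other hand, each $K$ of size $t$ determines a finite cut with exactly $2(m-t)|P|$ of them. So an optimal cut has $|K|=t$.

The weight of its remaining cut edges is $(m-t)(tm-2e_Q(K))$, where $e_Q(K)$ counts the edges of $Q$ inside $K$. An optimal cut thus maximizes $e_Q(K)$, and reveals whether $Q$ has a $t$-clique. Finally, $k<2m$ and $n=5m+1$. ∎

Shahaf et al. [2009] suggest two richer objectives. One rewards edges inside the separator, and the other uses hyperedges. Theorem 5.3 extends to neither.

**Claim 6.2** *Under randomized ETH, there is no $f(k)n^{o(k)}$ algorithm if (a) the weight of the finite edges inside $S$ is subtracted from the objective, or (b) triples may carry weight, paid when they meet both $A$ and $B$.*

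*Proof:* Let $Q$ be an instance of $k$-Clique with $k\ge2$, more than $k$ nodes, and $\mu\ge\binom k2$ edges.

(a) Give $Q$ unit weights and add an isolated node. The optimum is $-\binom k2$ exactly when $Q$ has a $k$-clique.

(b) Take two infinite-weight cliques, $X=V(Q)$ and a set $Y$ of $k\mu+1$ nodes. Give unit weight to $\{u,v,y\}$ for each $uv\in E(Q)$ and $y\in Y$. A finite cut weighs $|Y\setminus S|\,(\mu-e_Q(S\cap X))$. Put $r=\mu-\binom k2$. A $k$-clique gives weight $|Y|r$. If there is none, every cut weighs at least $(|Y|-k)(r+1)>|Y|r$. ∎

## 7 Relation to prior work

Cuts made of both nodes and edges go back to Beineke and Harary [1967]. With $k$ nodes and $\ell$ unit-weight edges, they can be found in time $2^{O((k+\ell)^3\log(k+\ell))}n^{O(1)}$ (Rai et al. [2016]). The multi-budgeted cut algorithm of Kratsch et al. [2018] gives $2^{O((k+\ell)^2)}n^{O(1)}$. For general weights, Chuzhoy et al. [2016] give an $O(k)$-approximation and bicriteria guarantees for two terminals.

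The closest work is that of Bonnet and Cabello [2020]. They show that the two-terminal problem is W[1]-hard in $k$, and that both versions are NP-hard and W[1]-hard in $\ell$. They note that their first reduction does not apply without terminals, which leaves one of their four cases undecided. Theorem 5.3 decides it for randomized algorithms. Proposition 6.1 borrows their device of two large cliques.

For removal of edges instead of nodes, Zenklusen [2014] gives a polynomial algorithm for unit removal costs and an approximation scheme in general. Bipartite partial vertex cover is fixed-parameter tractable (Amini et al. [2011]), and a single-exponential algorithm for weighted graphs of bounded degeneracy is due to Panolan and Yaghoubizade [2022]. Claim 5.2 supplies the single-exponential bound we need for arbitrary weighted bipartite graphs.

Theorem 4.3 extends, up to the constant in the exponent, the $O(n^{2\alpha})$ bound on near-minimum edge cuts (Karger and Stein [1996]). For minimum vertex separators of size $k$, Kanevsky [1990] gives a bound of $O(2^kn^2)$. Passing from a counting bound to a sampling guarantee follows Karger [1999]. Censor-Hillel et al. [2017] prove the edge-sampling consequence of Claim 5.1 for unweighted graphs of high vertex connectivity.

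Kleinberg [2000] and Feige and Mahdian [2006] use VC dimension for small cuts, with bounds that grow with the size of the cut. Proposition 3.1 uses near-optimality to remove the dependence on $k$, and starts from the ball rounding of Shahaf et al. [2009]. Our notion of shattering is the one used for partial concept classes (Alon et al. [2021]). Claim 4.1 adapts the packing argument of Dudley [1978], and listing cuts by extending partial labelings follows Vazirani and Yannakakis [1992].

## 8 Conclusions and Future Work

The Bethe-optimal separator of size at most $k$ can be computed exactly in time $2^{O(k)}n^{O(1)}$, and the dependence on $k$ cannot be made subexponential under randomized ETH. The result is specific to the problem as originally posed. Fixing terminals, rewarding separator edges, or scoring triples each brings back the $n^{\Omega(k)}$ barrier.

We have not tried to reduce the degree of the polynomial, and a practical version would need new ideas. It also remains open whether the algorithm can be derandomized, and whether the factor $2^{O(k)}$ in Theorem 4.3 is necessary.
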